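\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\SG}{\mathrm{SG}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{algo}{Algorithm 1}

\title{Hypergraph coloring and $m$-irreducibility of numerical semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{numerical semigroups, irreducibility, multiplicity, exact algorithms, computational complexity.}
\subjclass[2020]{20M14, 68Q17, 68Q27, 90C27}

\begin{document}

\begin{abstract}
We study the problem of writing a numerical semigroup of multiplicity $m$ as an intersection of as few $m$-irreducible numerical semigroups as possible. Blanco and Puerto solved it by an integer program with $O(m^2)$ variables, and hence in polynomial time for fixed $m$. First, we characterize the sets of special gaps that a single component can avoid. Then, we compute a minimal decomposition with $O(m^2+2^tm)$ arithmetic operations, where $t\le m-1$ is the number of special gaps greater than $m$. Next, we show that the problem is polynomial when the Kunz-coordinates are at most $3$, whereas if they are at most $4$ it is NP-complete to decide whether two components suffice, and NP-hard to approximate the optimum within $t^{1-\varepsilon}$. Finally, we prove that the factor $2^t$ cannot be replaced by $2^{o(t)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, nor by $(2-\varepsilon)^t$ unless general CNF satisfiability can be solved exponentially faster than by exhaustive search. The algorithm and the hardness results also hold for decompositions into irreducible numerical semigroups.
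\end{abstract}

\maketitle

\section{Introduction}

Discrete optimization and commutative algebra have exchanged methods for a long time, and numerical semigroups are a natural meeting point. A numerical semigroup is an additive submonoid of the nonnegative integers $\Z_+$ with finite complement. Those with a given multiplicity (least positive element) are the integer points of a polyhedron, so many questions about them can be posed as integer programs. Such a formulation bounds the difficulty of a question from above. The aim of this paper is to determine the actual difficulty of one of them. We refer to \cite{RGS} for the general theory.

A numerical semigroup is irreducible if it is not the intersection of two larger ones. Rosales and Branco \cite{RB02} gave lower and upper bounds for the least number of irreducible semigroups needed to decompose a given one. Bogart and Seyed Fakhari \cite{BF} proved that this number is unbounded, and the possible lengths of irredundant decompositions are studied in \cite{GS,GO}. Blanco and Rosales \cite{BR} introduced $m$-irreducibility, for which only semigroups of multiplicity $m$ are considered, and computed minimal decompositions by a search through the oversemigroups.

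The closest work to ours is that of Blanco and Puerto \cite{BP}. Their main result is that a minimal decomposition into $m$-irreducible numerical semigroups is given by one integer program. It has $\Theta(tm)$ variables, where $t\le m-1$ counts the special gaps greater than $m$, and so it is solvable in polynomial time for fixed $m$ by Lenstra's theorem \cite{Len}. Even with the recent singly exponential algorithm for integer programming \cite{IP}, the resulting bound is $2^{O(tm)}$, which may be $2^{O(m^2)}$, times a polynomial in the input size. We know of no better bound and of no hardness result for this problem.

In this paper we remove the multiplicity from the exponent. We compute a minimal decomposition with
\[
O(m^2+2^t m)
\]
arithmetic operations (Theorem \ref{theo:alg}). The problem is thus polynomial whenever $t=O(\log m)$, however large $m$ is. The key is a criterion that decides, by a shortest path computation, whether a set of special gaps is avoided by one component (Theorem \ref{theo:crit}). It extends to arbitrary sets the condition used for single gaps in \cite{RB02}. The remaining covering problem is solved by the inclusion--exclusion method of Bj\"orklund, Husfeldt and Koivisto \cite{BHK}.

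The same criterion lets us encode hypergraph coloring in numerical semigroups, and this shows how little room is left. Let $F$ be the Frobenius number. The problem is polynomial for $F<3m$ (Proposition \ref{prop:three}). For $F<4m$, it is NP-complete to decide whether $k$ components suffice, for each fixed $k\ge2$, and the trivial approximation ratio $t$ cannot be improved to $t^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{theo:np}). Moreover, the factor $2^t$, including its base, is conditionally optimal (Theorem \ref{theo:tight}). Since refutations of the Exponential Time Hypothesis have recently been announced (see \cite{MIT,KPSXZ}), we do not use that hypothesis or its strong form. We use $\mathrm{FPT}\ne\mathrm W[1]$ and the hypothesis on CNF formulas of unbounded width from \cite{Cyg}, which remains open \cite{MIT}. All our theorems also hold for the classical decomposition into irreducible semigroups.

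Section \ref{sec:pre} collects the known results that we use. In Section \ref{sec:crit} we characterize the sets of special gaps avoided by a component, and in Section \ref{sec:alg} we derive the algorithm. Section \ref{sec:np} deals with semigroups with small Kunz-coordinates and proves NP-hardness. Finally, Section \ref{sec:tight} contains the lower bounds that match the algorithm.

\section{Preliminaries}\label{sec:pre}

All intervals are intervals of integers, and $\langle X\rangle$ is the monoid generated by $X\subseteq\Z_+$. For a numerical semigroup $S\neq\Z_+$, the elements of $\Z_+\setminus S$ are its \emph{gaps}, the largest gap is the \emph{Frobenius number} $\F(S)$, and $\m(S)$ is the multiplicity. A gap $h$ is \emph{special} if $S\cup\{h\}$ is a semigroup, that is, if $2h\in S$ and $h+s\in S$ for all $s\in S\setminus\{0\}$. The set of special gaps is $\SG(S)$. We write $\{0,m,\to\}$ for $\{0\}\cup\{x\in\Z: x\ge m\}$.

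\begin{defi}[Irreducibility and $m$-irreducibility]
A numerical semigroup is \emph{irreducible} if it is not the intersection of two strictly larger numerical semigroups. One of multiplicity $m$ is \emph{$m$-irreducible} if it is not the intersection of two strictly larger numerical semigroups of multiplicity $m$.
\end{defi}

\begin{prop}[\cite{RB03,BR}]\label{prop:known}
Let $T\ne\Z_+$ be a numerical semigroup with Frobenius number $f$ and multiplicity $m$.
\begin{enumerate}
\item $T$ is irreducible if and only if it is maximal among the numerical semigroups with Frobenius number $f$. In that case $f-a\in T$ for every gap $a\ne f/2$ of $T$.
\item $T$ is $m$-irreducible if and only if it is maximal among the numerical semigroups with Frobenius number $f$ and multiplicity $m$. In that case $T$ is irreducible, or $T=\{0,m,\to\}$, or $T=\{0,m,\to\}\setminus\{f\}$.
\end{enumerate}
\end{prop}

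We treat both notions together by means of a parameter $\mu\in\{1,m\}$, the least multiplicity allowed for a component. From now on $S\neq\Z_+$ has multiplicity $m$ and Frobenius number $F$. When $\mu=m$ we leave out the trivial case $S=\{0,m,\to\}$.

\begin{defi}[Components and minimal decompositions]
A \emph{$1$-component} of $S$ is an irreducible numerical semigroup $T\supseteq S$ other than $\Z_+$. An \emph{$m$-component} of $S$ is an $m$-irreducible numerical semigroup $T\supseteq S$ other than $\{0,m,\to\}$. We denote by $\rr_\mu(S)$ the least number of $\mu$-components whose intersection is $S$, and call a decomposition of this size \emph{minimal}. We put
\[
\SG_\mu(S)=\{h\in\SG(S):h\ge\mu\},\qquad t=\#\SG_\mu(S).
\]
\end{defi}

\begin{prop}[{\cite[Proposition 4.48]{RGS}, \cite{BR}}]\label{prop:cover}
Let $T_1,\dots,T_k\supseteq S$ be numerical semigroups of multiplicity at least $\mu$. Then $S=T_1\cap\dots\cap T_k$ if and only if each element of $\SG_\mu(S)$ is a gap of some $T_i$.
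\end{prop}

A numerical semigroup $U$ containing $m$ is stored as its \emph{Ap\'ery vector} $(u_0,\dots,u_{m-1})$, where $u_i$ is the least element of $U$ congruent to $i$ modulo $m$. An integer $x$ lies in $U$ exactly when $x\ge u_{x\bmod m}$. If $\m(U)=m$, the numbers $(u_i-i)/m$, $1\le i<m$, are the \emph{Kunz-coordinates} of $U$. As in the model of \cite{BP}, the input of our problems is the Kunz-coordinates vector of $S$.

Let $(w_i)$ be the Ap\'ery vector of $S$. The special gaps are the positive numbers $h=w_i-m$ such that $2h$ and all $h+w_j$, $j\geq1$, lie in $S$. Hence $t\le m-1$, and $\SG_\mu(S)$ is found with $O(m^2)$ operations.

\begin{lem}[B\"ocker and Lipt\'ak \cite{BL}]\label{lem:round}
Given $d\in\Z_+$ and the Ap\'ery vector of $U$, that of $U+\langle d\rangle$ can be computed with $O(m)$ operations.
\end{lem}

Indeed, it suffices to go twice around each cycle of the map $i\mapsto i+d$ modulo $m$, replacing $u_{i+d}$ by $\min\{u_{i+d},u_i+d\}$.

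A set of vertices of a hypergraph $H$ is \emph{independent} if it contains no edge. The \emph{chromatic number} $\chi(H)$ is the least number of independent sets that cover the vertices.

\section{Special gaps avoided by a component}\label{sec:crit}

By Proposition \ref{prop:cover}, a component matters only through the special gaps of $S$ that it avoids. In this section we describe those sets without searching for the component. We begin with an explicit form of the usual completion of a semigroup to an irreducible one (compare \cite[Chapter 3]{RGS}).

\begin{lem}\label{lem:complete}
Let $U\supseteq S$ be a numerical semigroup with $\m(U)\ge\mu$, and let $h\ge\mu$ be a gap of $U$. Then
\[
T=U\cup\{x\in\Z: x\ge\mu,\ x>h/2,\ h-x\notin U\}
\]
is a $\mu$-component of $S$ with Frobenius number $h$. Its Ap\'ery vector is obtained from that of $U$ with $O(m)$ operations.
\end{lem}

\begin{proof}
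The set $T$ omits $h$ and contains all larger integers. The sum of two elements of $T\setminus U$ exceeds $h$. If $u\in U$ and $x\in T\setminus U$, then $h-x-u\notin U$, so $x+u\in T$. Thus $T$ is a numerical semigroup with $\F(T)=h$ and $\m(T)\ge\mu$.

Let $x\ge\mu$ be a gap of $T$. If $x>h/2$, then $h-x\in U$. If $x<h/2$, then $h-x\in T$ by the definition of $T$. If $x=h/2$, then $2x=h$. In each case $h\in T+\langle x\rangle$, so $T$ is a $\mu$-component by Proposition \ref{prop:known}.

For $x\equiv i\pmod m$, the condition $h-x\notin U$ reads $x>h-u_{(h-i)\bmod m}$. So each entry of the Ap\'ery vector of $T$ takes $O(1)$ operations.
\end{proof}

\begin{defi}[Excluded sets]
We say that $h\in\SG_\mu(S)$ \emph{excludes} $A\subseteq\SG_\mu(S)$ if
\begin{enumerate}
\item[(E1)] $h-a\ge\mu$ for all $a\in A\setminus\{h\}$, and
\item[(E2)] $h\notin U(h,A)$, where $U(h,A)=S+\langle h-a:a\in A\rangle$.
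\end{enumerate}
A set is \emph{excluded} if some $h\in\SG_\mu(S)$ excludes it.
\end{defi}

Each $h$ excludes $\{h\}$, and subsets of excluded sets are excluded. For a single element $a$, condition (E2) is the one that defines the sets $\xi(a)$ in the lower bound of \cite{RB02}. The idea that the Frobenius numbers of the components may be chosen among the special gaps appears in \cite{BP}. The following proof does not depend on either.

\begin{theo}\label{theo:crit}
A nonempty set $A\subseteq\SG_\mu(S)$ is disjoint from some $\mu$-component of $S$ if and only if it is excluded. If $h$ excludes $A$, then Lemma \ref{lem:complete} applied to $U(h,A)$ and $h$ gives such a component.
\end{theo}

\begin{proof}
Suppose that $h$ excludes $A$. Then $U(h,A)$ has multiplicity at least $\mu$ and omits $h$. The component given by Lemma \ref{lem:complete} contains each $h-a$ and omits $h$, so it contains no $a\in A$.

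Conversely, let $T$ be a $\mu$-component disjoint from $A$, and let $f=\F(T)$. If $T$ is not irreducible, then $\mu=m$ and $T=\{0,m,\to\}\setminus\{f\}$. So $A=\{f\}$, which is excluded. Assume that $T$ is irreducible. For $a\in A$ we have $2a\in S\subseteq T$, so $a\ne f/2$ and therefore $f-a\in T$. Hence the integer $f$ satisfies (E1) and (E2).

Every integer satisfying (E1) and (E2) is a gap of $S$ and is at least $\max A\geq\mu$. Let $h$ be the largest one. It remains to show that $h$ is special, which is clear if $h\in A$. Suppose that $h\notin A$ and that $h$ is not special. Then $h'=h+s\notin S$ for some $s\in(S\setminus\{0\})\cup\{h\}$. As $h'$ satisfies (E1), it violates (E2):
\[
h'=s_0+\sum_{i=1}^j(h'-a_i),\qquad s_0\in S,\quad a_i\in A.
\]
Here $j\ne0$ because $h'\notin S$, and $j\ne1$ because $a_1\notin S$. Subtracting $s$ gives
\[
h=s_0+(j-1)s+\sum_{i=1}^j(h-a_i).
\]
If $s\in S$, this contradicts (E2) for $h$. If $s=h$, the right-hand side exceeds $h$, since $j\ge2$ and $h-a_i>0$. Hence $h$ is special.
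\end{proof}

Together with Proposition \ref{prop:cover}, the theorem gives the following description of $\rr_\mu(S)$.

\begin{cor}\label{cor:cover}
$\rr_\mu(S)$ is the least number of excluded sets that cover $\SG_\mu(S)$.
\end{cor}

\section{Decomposing into $m$-irreducible numerical semigroups}\label{sec:alg}

We now solve the covering problem of Corollary \ref{cor:cover}, following \cite{BHK}. Let $V=\SG_\mu(S)$. For $Y\subseteq V$, let $N(Y)$ be the number of excluded subsets of $Y$, and let $c_k(Y)$ be the number of $k$-tuples of excluded sets with union $Y$. Since $\sum_{X\subseteq Y}c_k(X)=N(Y)^k$, we have
\begin{equation}\label{eq:ie}
c_k(Y)=\sum_{X\subseteq Y}(-1)^{\#(Y\setminus X)}N(X)^k .
\end{equation}

\begin{algo}[Minimal decomposition]
The input is $\mu$ and the Kunz-coordinates vector of $S$.
\begin{enumerate}
\item Compute $V=\{h_1<\dots<h_t\}$.
\item For each $i$, test which subsets of $\{h_1,\dots,h_i\}$ are excluded by $h_i$. For every excluded set $A$, record one element $h(A)$ that excludes it.
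\item Compute $N(X)$ for all $X\subseteq V$, and find the least $k$ with $c_k(V)>0$. Set $Y=V$.
\item While $k\ge1$, do the following. Compute $c_{k-1}(Z)$ for all $Z\subseteq Y$, and choose an excluded $A\subseteq Y$ with $c_{k-1}(Y\setminus A)>0$. Output the component given by Lemma \ref{lem:complete} for $U(h(A),A)$ and $h(A)$. Replace $Y$ by $Y\setminus A$ and $k$ by $k-1$.
\end{enumerate}
\end{algo}

\begin{theo}\label{theo:alg}
For $\mu\in\{1,m\}$, Algorithm 1 computes a minimal decomposition of $S$ into $\mu$-components. It uses $O(m^2+2^tm)$ arithmetic operations and comparisons, on integers with $O(t^2+\log F)$ bits.
\end{theo}

\begin{proof}
By (E1), $h_i$ excludes only subsets of $\{h_1,\dots,h_i\}$, so Step 2 finds all excluded sets. By Corollary \ref{cor:cover}, Step 3 finds $k=\rr_\mu(S)\le t$.

Throughout Step 4, $k$ is the least integer with $c_k(Y)>0$. The set $A$ exists because subsets of excluded sets are excluded. It is nonempty, and the invariant is preserved, by the minimality of $k$. At the end $Y=\emptyset$. By Theorem \ref{theo:crit} and Proposition \ref{prop:cover}, the $\rr_\mu(S)$ components in the output intersect in $S$.

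Step 1 costs $O(m^2)$. In Step 2 we discard the elements that violate (E1) and run through the subsets of the others depth first. Each set arises from its parent by adding one element, so the Ap\'ery vector of $U(h_i,A)$ costs $O(m)$ by Lemma \ref{lem:round}. Step 2 therefore costs $\sum_iO(2^im)=O(2^tm)$.

The sums, or signed sums, of a function over the subsets of $Z$ can be computed for all $Z\subseteq Y$ together with $O(t2^{\#Y})$ additions, by treating one element of $Y$ at a time. So $N$ costs $O(t2^t)$. Evaluating \eqref{eq:ie} at $V$ for $k=1,\dots,t$ costs the same. One round of Step 4 costs $O(t2^{\#Y}+tm)$, and $\#Y$ decreases in every round. Thus Step 4 costs $O(t2^t+t^2m)=O(2^tm)$.

Finally, the counters are at most $2^{t^2+t}$ in absolute value, and all other numbers are $O(F)$.
\end{proof}

\begin{ex}
Take $S=\langle5,11,12,18\rangle$, an example from \cite{BP}, and $\mu=5$. Here $V=\{6,13,19\}$. The gap $19$ excludes $\{13,19\}$, since $U(19,\{13,19\})=\langle5,6\rangle$ omits $19$. It does not exclude $V$, since $(19-6)+(19-13)=19$. So $\rr_5(S)=2$, and the cover by $\{13,19\}$ and $\{6\}$ gives $S=\langle5,6\rangle\cap\{0,5,7,\to\}$.
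\end{ex}

\section{Semigroups with small Kunz-coordinates}\label{sec:np}

The Kunz-coordinates of $S$ are at most $q$ exactly when $F<qm$. In this section we show that computing $\rr_m(S)$ is easy for $q=3$ and hard for $q=4$.

\subsection{Kunz-coordinates at most three}

\begin{prop}\label{prop:three}
Let $m<F<3m$, $P=\{a\in\SG_m(S):a>F-m\}$ and $R=\SG_m(S)\setminus P$. Suppose that there is a map $\varphi:R\to P$ such that $\varphi(a)\ge a+m$ for all $a$, and no two distinct $a,b$ satisfy $\varphi(a)=\varphi(b)=a+b$. Then $\rr_m(S)=\#P$. If there is no such map, then $\rr_m(S)=\#P+1$. A minimal decomposition can be found in polynomial time.
\end{prop}

\begin{proof}
Suppose that $h\in\SG_m(S)$ and $A$ satisfy (E1) but not (E2). Write $h=s+\sum_{i=1}^j(h-a_i)$ with $s\in S$ and $a_i\in A\setminus\{h\}$. As before, $j\ge2$. Since $h<3m$, we get $j=2$ and $s=0$, that is, $a_1+a_2=h$. Also $a_1\neq a_2$, because $2a_1\in S$. Thus $h$ excludes $A$ if and only if (E1) holds and no two distinct elements of $A$ add up to $h$.

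By (E1), a set containing $a\in P$ can be excluded only by $a$ itself. Hence a cover has at least $\#P$ sets, and a cover with exactly $\#P$ sets exists if and only if $\varphi$ does. The sets
\[
\{F\}\cup\{a\in R:a<F/2\},\qquad\{a\in R:a>F/2\},\qquad\{a\}\ \ (a\in P\setminus\{F\})
\]
always form a cover by at most $\#P+1$ excluded sets. Finally, $\varphi$ is a matching that saturates $R$ in the bipartite graph joining each $a\in R$ to the pairs $(h,\{a,h-a\})$ with $h\in P$ and $h\ge a+m$.
\end{proof}

\subsection{Kunz-coordinates at most four}

Call a nonempty hypergraph \emph{admissible} if its edges are pairs and triples, the triples are pairwise disjoint, every vertex lies in a pair, and no pair is contained in the union $W$ of the triples. Graphs without isolated vertices are admissible. We first give the vertices suitable weights, using the Sidon sets of Erd\H os and Tur\'an \cite{ET}.

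\begin{lem}\label{lem:weights}
Given an admissible hypergraph with $n$ vertices, one can find in polynomial time a positive integer $C=O(n^4)$ and distinct integers $\delta_v$, one for each vertex, with the following properties. The vertices in (b) and (c) need not be distinct.
\begin{enumerate}
\item[(a)] $|\delta_v|\le C$ for $v\in W$, and $5C\le\delta_v\le6C$ for $v\notin W$.
\item[(b)] If $\{u,v\}$ is an edge and $\delta_{u'}+\delta_{v'}=\delta_u+\delta_v$, then $\{u',v'\}=\{u,v\}$.
\item[(c)] $\delta_u+\delta_v+\delta_w=0$ if and only if $\{u,v,w\}$ is one of the triples.
\end{enumerate}
If there are no triples, then $C=O(n^2)$.
\end{lem}

\begin{proof}
Take an odd prime $p\ge n$ with $p=O(n)$. Put $B=3p^2$ and $b_j=3pj+(j^2\bmod p)\in[0,B)$ for $0\le j<p$. If $b_i+b_j=b_k+b_l$, then $i+j=k+l$ and $i^2+j^2\equiv k^2+l^2\pmod p$, so $\{i,j\}=\{k,l\}$. If $b_i+2b_j=3b_k$, then $i+2j=3k$ and $i^2+2j^2\equiv3k^2 \pmod p$. Hence
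\[
2(i-j)^2=3(i^2+2j^2)-(i+2j)^2\equiv0\pmod p,
\]
and $i=j=k$.

Give the vertices of the $j$th triple the weights $e_j$, $2e_j$ and $-3e_j$, where $e_j=10B+b_j$. These weights are distinct and smaller than $33B$ in absolute value. Let $M=66B$ if there are triples and $M=1$ otherwise, and let $C=MB$. Give the $j$th vertex outside $W$ the weight $5C+Mb_j$. Then (a) holds.

By (a), a sum of two weights determines how many of the two vertices lie outside $W$, and for an edge this number is one or two. If it is two, (b) follows from the first property of the $b_j$. If it is one, we get $M(b_j-b_{j'})=\delta_{v'}-\delta_v$ with $v,v'\in W$. The right-hand side is smaller than $M$ in absolute value, so both sides vanish. This proves (b).

Three weights with sum zero all come from $W$, by (a). Their sum differs by less than $9B$ from $10B$ times the sum of their coefficients, which lie in $\{1,2,-3\}$. So the coefficients add up to zero, and they are $1$, $2$ and $-3$. The second property of the $b_j$ now gives (c).
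\end{proof}

\begin{prop}\label{prop:four}
Given an admissible hypergraph $H$ with $n$ vertices, one can construct in polynomial time a numerical semigroup $S$ with $F<4m$ and with $n+1$ special gaps, all greater than $m$, such that $\rr_1(S)=\rr_m(S)=\chi(H)$. If $H$ is a graph, then $m=O(n^2)$.
\end{prop}

\begin{proof}
With the weights of Lemma \ref{lem:weights}, put
\[
F=300C,\qquad d_v=100C+\delta_v\in[99C,106C],\qquad a_v=F-d_v\in[194C,201C],
\]
and let $X=\{F-d_u-d_v:\{u,v\}\text{ is an edge}\}\subseteq[88C,96C]$. Thus $F-X\subseteq[204C,212C]$. Define
\[
S=\{0\}\cup X\cup\{x\in\Z: x>150C,\ x\ne F,\ x\notin F-X,\ x\ne a_v\text{ for all }v\}.
\]
Two elements of $X$ have their sum in $[176C,192C]\subseteq S$. Any other sum of two nonzero elements of $S$ exceeds $238C$ and differs from $F$. So $S$ is a numerical semigroup with Frobenius number $F$ and multiplicity $m=\min X$, and $F<4m$.

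\emph{Special gaps.} The gap $F$ is special. So is $a_v$, since $2a_v>F$ and, for $s\in S\setminus\{0\}$, the sum $a_v+s$ is at least $282C$ and differs from $F$. A gap $x\ne F$ with $F-x\in S$ is not special. The only other gaps are $F/2$, which is not special, and the numbers $d_v$. If $\{u,v\}$ is an edge, then $d_v+(F-d_u-d_v)=a_u\notin S$, so $d_v$ is not special. Hence $\SG(S)$ consists of $F$ and the $a_v$.

\emph{Excluded sets.} If $a_u>a_v$, then $a_u-a_v\le7C$. So the descending progression from $a_u$ with this difference meets $(150C,194C)\subseteq S$. By (E1) and (E2), $a_u$ excludes no set with an element other than $a_u$.

For $h=F$, condition (E1) always holds, since $d_v>m$. Let $A\subseteq\SG(S)$ and $J=\{v:a_v\in A\}$. Condition (E2) fails exactly when $F-d_{v_1}-\dots-d_{v_j}\in S$ for some $j\geq 0$ and $v_i\in J$. This never happens for $j\le1$ or $j\ge4$. For $j=2$ the number lies in $[88C,102C]$, so by (b) it is in $S$ exactly when $\{v_1,v_2\}$ is an edge. For $j=3$ it is at most $3C$, so it is in $S$ exactly when it is zero. By (c), this means that $\{v_1,v_2,v_3\}$ is one of the triples.

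Therefore $A$ is excluded if and only if $J$ is independent, and Corollary \ref{cor:cover} completes the proof.
\end{proof}

\begin{theo}\label{theo:np}
The following statements hold both for $\mu=1$ and for $\mu=m$, even when restricted to semigroups with $F<4m$.
\begin{enumerate}
\item For each fixed $k\ge2$, it is NP-complete to decide whether $\rr_\mu(S)\le k$.
\item For each $\varepsilon>0$, it is NP-hard to approximate $\rr_\mu(S)$ within a factor $t^{1-\varepsilon}$, or within a factor $m^{1/2-\varepsilon}$.
\end{enumerate}
\end{theo}

\begin{proof}
A cover by excluded sets is checked in polynomial time by Lemma \ref{lem:round}, so the problem is in NP. For $k\ge3$, Proposition \ref{prop:four} is a reduction from graph $k$-coloring, after deleting isolated vertices.

For $k=2$ we use that $2$-colorability is NP-complete for hypergraphs with edges of size two or three \cite[Problem SP4]{GJ}. Delete the isolated vertices. Replace each triple $e$ by a triple of new vertices $\{v_e:v\in e\}$ and the three pairs $\{v,v_e\}$. The result is admissible. In any proper $2$-coloring, $v$ and $v_e$ have opposite colors, so $2$-colorability is unchanged.

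For (2), Zuckerman \cite{Zuc} proved that, for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\varepsilon}$. Apply Proposition \ref{prop:four}, where $t=n+1$ and $m=O(n^2)$.
\end{proof}

The cover by singletons gives a decomposition with $t$ components in polynomial time, so the exponent of $t$ in (2) is sharp.

\section{Optimality of the dependence on the number of special gaps}\label{sec:tight}

To match Theorem \ref{theo:alg} we need hypergraphs with large edges, and we can afford only one special gap per vertex. Let $w\ge2$, let $\delta_1,\dots,\delta_n\in[0,B]$ be distinct, with $B\ge1$, and let $\Theta\subseteq[0,wB]$. A set $J\subseteq[1,n]$ is \emph{$\Theta$-free} if no sum of $w$ numbers $\delta_v$ with $v\in J$, repetitions allowed, lies in $\Theta$.

\begin{lem}\label{lem:real}
Suppose that all singletons are $\Theta$-free, and let $\chi$ be the least number of $\Theta$-free sets covering $[1,n]$. In time polynomial in $w$ and $B$ one can construct a numerical semigroup $S$ with $F=O(w^4B)$ and with $n+2$ special gaps, all greater than $m$, such that $\rr_1(S)=\rr_m(S)=\chi+1$.
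\end{lem}

\begin{proof}
Put
\[
C=2wB,\qquad K=4(w+3)C,\qquad L=2(w+3)K,\qquad F=(w+1)L-K.
\]
Let $d_0=L-C$ and $d_v=L+\delta_v$ for $v\ge1$. Let $a_v=F-d_v$ and $P=\{F,a_0,\dots,a_n\}$. Let $U$ be generated by the following numbers:
\begin{enumerate}
\item[(G1)] $L-K-\theta$, for $\theta\in\Theta$;
\item[(G2)] $L-K+s$, for $2C\le s\le4C$;
\item[(G3)] $F-d_0-d_v=(w-1)L-K+C-\delta_v$, for $1\le v\le n$;
\item[(G4)] $(j-1)L+C+s$, for $2\le j\le w$ and $0\le s\le wB$, except when $j=w$ and $s\in\Theta$.
\end{enumerate}

\emph{$U$ is disjoint from $P$.} Each generator has the form $\ell L-\epsilon K+\rho$ with $\ell\ge1$ and $|\rho|\le4C$, where $\epsilon=0$ for (G4) and $\epsilon=1$ otherwise. The elements of $P$ have this form with $\ell\ge w$, $\epsilon=1$ and $\rho\le C$. Among them only $a_0=wL-K+C$ has $\rho>0$.

Suppose that $p\in P$ is a sum of generators. Each generator exceeds $L-2K$, and $(w+2)(L-2K)>F$, so there are at most $w+1$ summands. Since $4C(w+2)<K$ and $(w+1)K<L$, the values of $\ell$, $\epsilon$ and $\rho$ of the summands add up separately to those of $p$.

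Comparing $\epsilon$, exactly one summand is of type (G1), (G2) or (G3). It has $\ell<w$, so there is also a summand of type (G4). Those of type (G4) have $\rho\ge C$, those of types (G2) and (G3) have $\rho>0$, and those of type (G1) have $\rho\ge-C/2$. So the sum consists of one generator of type (G1) and one of type (G4), and $p=a_0$. Comparing $\ell$ and $\rho$ gives $j=w$ and $s=\theta$, the case left out of (G4). This is a contradiction.

\emph{The semigroup.} Start from $U$ together with all integers greater than $F$. For $x=1,\dots,F$ in turn, adjoin $x$ as a generator if the result is still disjoint from $P$. This takes time polynomial in $F$, and gives a numerical semigroup $S\supseteq U$ that is maximal among those disjoint from $P$. Hence $\F(S)=F$ and $\SG(S)\subseteq P$. By (G2), $m<d_v$ for all $v\ge0$.

The numbers (G2) form an interval of $2C+1$ integers below all the $a_v$, and the $a_v$ differ from each other by at most $2C$. Therefore
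\begin{equation}\label{eq:prog}
a_u\in S+\langle a_u-a_v\rangle\qquad\text{whenever }a_u>a_v .
\end{equation}
In particular $a_u-a_v\notin S$ for $u\neq v$. Also $F-a_v=d_v\notin S$ for all $v\ge0$, because adding a suitable generator (G3) to $d_v$ gives an element of $P$. As $a_v>F/2$, the largest gap in $a_v+S$ is special, so it lies in $P$. By what we have just shown, it is $a_v$. Thus $\SG(S)=P$.

\emph{Excluded sets.} By (E1) and \eqref{eq:prog}, $a_u$ excludes no set with an element other than $a_u$. For $h=F$, condition (E1) always holds. By (G3), $F$ excludes no set that contains both $a_0$ and some $a_v$ with $v\ge1$.

Now let $J\subseteq[1,n]$ and $x=F-d_{v_1}-\dots-d_{v_j}$ with $v_i\in J$. Then $x=F-jL-s$, where $s=\sum_i\delta_{v_i}$. If $j\le1$ or $j>w$, then $x\notin S$. If $j=w$ and $s\in\Theta$, then $x\in S$ by (G1). In the remaining cases, adding the generator $(j-1)L+C+s$ to $x$ gives $a_0$, so $x\notin S$. Hence $F$ excludes $\{a_v:v\in J\}$, with or without $F$ added, if and only if $J$ is $\Theta$-free.

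So a smallest cover of $P$ uses $\chi$ sets for $F,a_1,\dots,a_n$ and one more for $a_0$. Apply Corollary \ref{cor:cover}.
\end{proof}

\begin{prop}\label{prop:hyper}
Let $H$ be a hypergraph whose $n$ vertices are partitioned into $k$ blocks of size at most $b$. Suppose that each edge has between $2$ and $w$ vertices and meets at most three blocks. One can construct a numerical semigroup $S$ with $n+2$ special gaps, all greater than $m$, such that $\rr_1(S)=\rr_m(S)=\chi(H)+1$. Both $F$ and the running time are polynomial in $k$ and $\binom{3b+w}{w}$.
\end{prop}

\begin{proof}
Let $\mathcal M$ be the family of multisets of at most $w$ vertices that meet at most three blocks. Its size $M$ is at most $k^3\binom{3b+w}{w}$. We choose integers $\gamma_v\in[1,M^2+1]$, one vertex at a time, so that distinct members of $\mathcal M$ supported on the vertices already treated have distinct $\gamma$-sums. This is possible. Two multisets in which the new vertex has different multiplicities rule out at most one value. Two in which it has the same multiplicity have distinct sums by induction.

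Let $\beta(v)\in[1,k]$ be the index of the block of $v$, let $Q=wk^6+1$, and put
\[
\delta_v=\gamma_vQ^6+\sum_{j=1}^6\beta(v)^jQ^{j-1}.
\]
These numbers are distinct. For each edge $e$, fix a multiset $\hat e$ of size $w$ with support $e$. Let $\Theta$ be the set of the $\delta$-sums of the $\hat e$.

Suppose that a multiset $A$ of size $w$ has the same $\delta$-sum as $\hat e$. There are no carries in the six lowest digits in base $Q$. So $A$ and $\hat e$ have the same $\gamma$-sum and the same sums of $\beta(v)^j$ for $0\le j\le6$. The polynomial $\pi(x)=\prod_{i\in\beta(e)}(x-i)^2$ has degree at most $6$, whence
\[
\sum_{v\in A}\pi(\beta(v))=\sum_{v\in\hat e}\pi(\beta(v))=0.
\]
Thus $A$ meets only blocks met by $e$. So $A\in\mathcal M$, and $A=\hat e$ by the choice of $\gamma$. It follows that the $\Theta$-free sets are exactly the independent sets of $H$, and Lemma \ref{lem:real} applies.
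\end{proof}

The last ingredient is an economical translation of constraints into $2$-colorability. It adapts the block encoding used by Cygan et al.\ \cite{Cyg} for hitting sets and set splitting.

\begin{lem}\label{lem:csp}
Consider $g$ variables over a domain $D$ with $1\le\#D\le\binom{2c}{c}$, where $c\geq1$, and a list of forbidden assignments, each to between $1$ and $\ell$ of the variables. Take a vertex $v_0$ and disjoint groups $G_1,\dots,G_g$ of $2c$ further vertices each. Label the $c$-subsets of each group by elements of $D$, using every label. Let the edges of $H$ be
\begin{enumerate}
\item the $(c+1)$-subsets of each group, and
\item the sets $\{v_0\}\cup\bigcup_{i\in I}R_i$, where the $R_i\subseteq G_i$ are $c$-subsets whose labels form a forbidden assignment to the variables in $I$.
\end{enumerate}
Then $\chi(H)\le2$ if and only if some assignment to all the variables contains no forbidden one. The edges have between $2$ and $c\ell+1$ vertices.
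\end{lem}

\begin{proof}
A $2$-coloring is proper on the edges (1) exactly when each group has $c$ vertices of each color. In that case let $R_i\subseteq G_i$ consist of the vertices with the color of $v_0$. The coloring is proper on the edges (2) exactly when the labels of $R_1,\dots,R_g$ contain no forbidden assignment.
\end{proof}

\begin{theo}\label{theo:tight}
Fix one of the cases $\mu=1$ and $\mu=m$, and consider the problem of deciding whether $\rr_\mu(S)\le3$.
\begin{enumerate}
\item If it can be solved in time $(2-\varepsilon)^tF^{O(1)}$ for some $\varepsilon>0$, then for some $\varepsilon'>0$ the satisfiability of every CNF formula $\phi$ with $N$ variables, and clauses of any width, can be decided in time $(2-\varepsilon')^N|\phi|^{O(1)}$.
\item If it can be solved in time $2^{t/\omega(t)}F^{O(1)}$ for some computable, nondecreasing and unbounded function $\omega\geq1$, then $\mathrm{FPT}=\mathrm W[1]$.
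\end{enumerate}
\end{theo}

\begin{proof}
(1) Write $2-\varepsilon=2^{1-\lambda}$, where we may assume $0<\lambda<1$. Since $\binom{2c}{c}\ge4^c/(2c+1)$, we can fix positive integers $c$ and $q$ with $2^q\le\binom{2c}{c}$ and $2c\le(1+\lambda)q$. Let $\eta\in(0,1/2)$ be a constant to be chosen, and let $\ell=\lceil\eta N\rceil$.

We first shorten the clauses by Schuler's branching \cite{Sch}. We may assume that no clause mentions a variable twice. While some clause has more than $\ell$ literals, branch in two ways: either replace it by its first $\ell$ literals, or set those literals to false and simplify. Along a branch, the first option occurs at most $|\phi|$ times and the second at most $1/\eta$ times. We obtain $|\phi|^{O(1/\eta)}$ formulas of width at most $\ell$, and $\phi$ is satisfiable exactly when one of them is. Discard those with an empty clause.

For each remaining formula, pack the Boolean variables into $g=\lceil N/q\rceil$ variables over $\{0,1\}^q$. For each clause, forbid the assignments to the packed variables it involves that falsify it. Lemma \ref{lem:csp} gives a hypergraph with
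\[
n=2cg+1\le(1+\lambda)N+O(1)
\]
vertices and edges of size at most $w=c\ell+1$. Each clause contributes at most $4^{c\ell}$ edges.

Apply Proposition \ref{prop:hyper} with a single block. We get a semigroup $S$ with $t=n+2$ such that $\rr_\mu(S)\le3$ if and only if the formula is satisfiable. For large $N$ we have
\[
\binom{3n+w}{w}\le\Bigl(\frac{e(3n+w)}{w}\Bigr)^w=2^{O(\eta\log(1/\eta))N},
\]
where the constant in the exponent does not depend on $\eta$. The total time is therefore at most
\[
2^{(1-\lambda^2)N+O(\eta\log(1/\eta))N}\,|\phi|^{O(1/\eta)}.
\]
For $\eta$ small enough, this is $2^{(1-\lambda^2/2)N}|\phi|^{O(1)}$.

(2) We decide whether a graph with $N\ge2$ vertices has a clique of size $k$, where $2\le k\le N$. This problem is W[1]-complete \cite{DF}. Take $k$ variables ranging over the vertices, and forbid any two of them to take equal or nonadjacent values. Apply Lemma \ref{lem:csp} with $c=\lceil\log_2N\rceil$ and $\ell=2$.

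Now apply Proposition \ref{prop:hyper} with the $k$ groups and $\{v_0\}$ as blocks, so that $b=2c$ and $w=2c+1$. As $\binom{3b+w}{w}\le2^{8c+1}=N^{O(1)}$, we obtain in polynomial time a semigroup with $t=2ck+3$ and $F=N^{O(1)}$. It satisfies $\rr_\mu(S)\le3$ if and only if the clique exists.

If $\omega(t)\ge k$, then $2^{t/\omega(t)}\le2^{2c+3}=O(N^2)$. Otherwise $t$ is bounded by a computable function of $k$. In both cases the total time is $f(k)N^{O(1)}$ for a computable function $f$.
\end{proof}

\begin{rem}[Computational complexity]
Algorithm 1 runs in time $2^t(m+\log F)^{O(1)}$. Theorem \ref{theo:tight} shows that the factor $2^t$ is conditionally optimal, even if a polynomial in $F$ is allowed in place of one in $\log F$. This optimality concerns $t$. In terms of the multiplicity alone, we leave open whether the factor $2^m$ can be lowered to $2^{o(m)}$, and where the best approximation ratio lies between $m^{1/2-\varepsilon}$ and $m$.
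\end{rem}

\end{document}
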